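# Orienting Node-Survivable Networks: Frank's Condition up to a Constant Factor

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study orientations of undirected networks that remain strongly connected after failures of nodes and links. If a graph $G$ has a $k$-connected orientation, then $G-U$ is $2(k-|U|)$-edge-connected for every set $U$ of fewer than $k$ nodes. Frank conjectured the converse, which is known to be false. We prove that for simple graphs the converse holds when the factor $2$ is replaced by an absolute constant. Thus spare links are enough, and no node-connectivity has to be given up. The theorem extends to joint node and link failures with arbitrary positive integer node weights. We also show that every $2k$-connected simple graph of minimum degree at least $4k+1$ has a $k$-connected orientation. In particular, connectivity $4k+1$ suffices in Thomassen's orientation problem, where the best published bound is quadratic and $2k$ is necessary. Both proofs orient edges by the signs of skew-symmetric stresses.

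*Keywords:* survivable network design, graph orientations, node-connectivity, element-connectivity, odd-node pairings

## 1. Introduction

*Motivation.* Directed models for survivable network design rely on orientation theorems. For edge-connectivity the tool is the theorem of Nash-Williams [20], as used by Magnanti and Raghavan [19]. For node-connectivity two there is a characterization by Chimani et al. [6]. Ljubić, Mutzel, and Zey [18] carry this approach over to two-stage stochastic problems. They leave open the case of node requirements above two, and the orientation of networks with both node and edge requirements.

Orienting a network halves its edge-connectivity, because a link serves only one direction of a cut. A node in a separator can serve both directions. It is therefore not clear that any node-connectivity must be lost.

*Previous work.* Thomassen [21] conjectured that there is a least integer $f(k)$ such that every $f(k)$-connected graph has a $k$-connected orientation. With Jackson he conjectured that $f(k)=2k$. Frank [10] proposed an exact criterion, namely that $G-U$ be $2(k-|U|)$-edge-connected whenever $|U|<k$. This criterion was proved for $k=2$ by Thomassen [22]. It was refuted for $k\ge3$ by Durand de Gevigney [7], who also showed that the decision problem is NP-hard.

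Garamvölgyi, Jordán, Király, and Villányi [13] proved that $f(k)\le320k^2$. Bai, Bang-Jensen, and Yan [1] improved this to $(8+o(1))k^2$. Belgi and Nutov [2] showed that connectivity $(2+\varepsilon)k$ suffices for graphs on $n$ nodes when $k\ge C_\varepsilon\log n$. For terminals that cannot fail, Király and Lau [16] obtained rooted $k$-element-connected orientations from $2k$-element-connectivity. Single node failures in Eulerian graphs were treated by Király and Szigeti [17].

*Our contribution.* We allow nodes and links to fail together, in the spirit of Kaneko and Ota [15]. Every node $v$ has a positive integer weight $b(v)$, and every edge has weight one. A digraph is *$(k,b)$-strong* if it stays strongly connected after the deletion of any nodes and arcs of total weight less than $k$. For $\alpha>0$ consider the condition

$$G-U \text{ is } \alpha\,(k-b(U))\text{-edge-connected for all } U\subseteq V \text{ with } b(U)<k. \tag{$F_\alpha$}$$

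Counting the arcs in both directions of a cut shows that $(F_2)$ is necessary for a $(k,b)$-strong orientation. For $b\equiv1$ it is Frank's condition.

**Theorem 1.** *There is an absolute constant $C$ such that, for all $k$ and $b$, every simple graph with at least two nodes that satisfies $(F_C)$ has a $(k,b)$-strong orientation.*

Conditions $(F_2)$ and $(F_C)$ refer to the same node sets $U$. For $b\equiv1$, Theorem 1 therefore yields $k$-connected orientations even for graphs whose connectivity is exactly $k$. It also implies $f(k)\le Ck$. If spare node-connectivity is available, we obtain explicit constants.

**Theorem 2.** *Every $2k$-connected simple graph of minimum degree at least $4k+1$ has a $k$-connected orientation. In particular, $f(k)\le4k+1$.*

The value $2k$ cannot be lowered under any degree assumption, as two large cliques joined by a matching of size $2k-1$ show.

*Organization of the paper.* Section 2 fixes notation and quotes two known results. Section 3 uses stresses to find node sets that can act as terminals that never fail. Section 4 connects such terminals by an odd-node pairing, and Section 5 proves Theorem 1. Section 6 replaces the pairing by a trail decomposition and proves Theorem 2.

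## 2. Preliminaries

*Definitions.* The input graph $G=(V,E)$ is finite and simple. Auxiliary graphs may have parallel edges and loops. An *element* is a node or an edge. A graph (digraph) is *$k$-connected* if it has more than $k$ nodes and stays connected (strongly connected) after the deletion of fewer than $k$ nodes. A $k$-connected graph also stays connected after the deletion of fewer than $k$ elements.

In a graph with a set $T$ of *terminals*, the terminals are never deleted. We call $T$ *$K$-element-connected* if no two terminals can be separated by deleting fewer than $K$ edges and non-terminals.

*Known results.* Apart from Menger's theorem and the max-flow min-cut theorem, we use the following two results. The second is the guarantee of an iterative rounding algorithm relative to its LP relaxation.

**Theorem 3 (Chekuri and Korula [5]).** *Let $T$ be $K$-element-connected, and let $e$ join two non-terminals. Then $T$ remains $K$-element-connected after deleting $e$ or after contracting $e$.*

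**Theorem 4 (Ene and Vakilian [8]; see also [11]).** *There is an absolute integer constant $\gamma\ge1$ with the following property. Let $H$ be a graph with terminals $T$ and positive integer bounds $\beta(v)$ on some of its nodes. Let $y\in[0,1]^{E(H)}$ satisfy $y(\delta(v))\le\beta(v)$ at these nodes. Suppose that any two terminals admit a flow of value $K$ with edge capacities $y$ and capacity one at every non-terminal. Then $H$ has a subgraph in which $T$ is $K$-element-connected and every bounded node $v$ has degree at most $\gamma\beta(v)$.*

## 3. Orientations from stresses

Assign distinct powers of two $x_v$ to the nodes $v\in V$. Let $\mathcal P$ be the space of real polynomials of degree at most $2k-2$.

A *skew function* is a map $\omega:V\times V\to\mathbb R$ with $\omega(u,v)=-\omega(v,u)$. Its *support* is the graph formed by the pairs on which it is nonzero, together with their ends. Its *sign orientation* contains the arc $(u,v)$ whenever $\omega(u,v)>0$. The *load* at $v$ is the functional

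$$L_v(q)=\sum_{u\in V}\omega(v,u)\,q(x_u),\qquad q\in\mathcal P.$$

We call $\omega$ *balanced* at $v$ if $L_v=0$. This amounts to $2k-1$ linear equations. A *stress* is a skew function that is balanced at every node.

Stresses are the linear dependencies in Kalai's hyperconnectivity matrix [14] for points on the moment curve. The use of squares below is the classical argument for the neighborliness of cyclic polytopes [12].

For a node $s$ put $\pi_s(u,v)=(x_u-x_s)(x_v-x_s)$. For a pair $s=\{a,a'\}$ put $\pi_s(u,v)=x_u+x_v-x_a-x_{a'}$. For $u\ne v$, we have $\pi_s(u,v)=0$ exactly when $\{u,v\}$ contains or equals $s$.

**Lemma 1.** *Let $\omega$ be balanced at all nodes of $Q\subseteq V$.*

*(a) Every node of $Q$ in the support has degree at least $2k$ there.*

*(b) For $j\le2k-2$ and any nodes or pairs $s_1,\dots,s_j$, the skew function $\varphi=\omega\pi_{s_1}\cdots\pi_{s_j}$ satisfies $\sum_u\varphi(v,u)=0$ for all $v\in Q$.*

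*(c) Delete a set $S$ of fewer than $k$ elements from the sign orientation, and identify the remaining nodes outside $Q$. Then every arc lies on a directed cycle, possibly a loop.*

*Proof.* (a) If $v$ has between one and $2k-1$ neighbors, some $q\in\mathcal P$ vanishes at all but exactly one of them. Then $L_v(q)\ne0$.

(b) For fixed $v$, the product of the $\pi_{s_i}(v,u)$ is a polynomial in $x_u$ of degree at most $j$.

(c) The function $\omega\prod_{s\in S}\pi_s^2$ has the sign of $\omega$ on the surviving edges and is zero elsewhere. By (b) it conserves flow on $Q$, and hence also at the identified node. It is thus a circulation that is positive on every surviving arc. □

The next lemma cuts a balanced function along a small separator.

**Lemma 2.** *Let $\omega$ be balanced on $X$. Let $U\subseteq V\setminus X$, $|U|<k$, contain all neighbors of $X$ in the support. Let $\omega_X$ be the restriction of $\omega$ to the pairs meeting $X$. There is a skew function $\eta$ on the pairs inside $U$, depending linearly on $\omega_X$, such that:*

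*(a) $\omega_X+\eta$ is a stress;*

*(b) if $\eta(u,u')\ne0$, then fewer than $k$ elements other than $u,u'$ cannot separate $u$ from $u'$ in the support of $\omega_X$;*

*(c) every node of $U$ that has a neighbor in $X$ has at least $k+2$ neighbors in $X$.*

*Proof.* The function $\omega_X$ is balanced outside $U$. Denote its loads by $L_u$. The bilinear form

$$\Phi(p,q)=\sum_{u,v}\omega_X(u,v)\,p(x_u)\,q(x_v)=\sum_{u\in U}p(x_u)L_u(q)$$

on $\mathcal P$ is skew-symmetric. Let $\ell_u$, $u\in U$, be the Lagrange polynomials for the points $x_u$, $u\in U$. Then $L_u(q)=\Phi(\ell_u,q)$. If $q$ vanishes at all these points, then $\Phi(\ell_u,q)=-\Phi(q,\ell_u)=0$. Hence

$$L_u(q)=\sum_{u'\in U}\Phi(\ell_u,\ell_{u'})\,q(x_{u'})\qquad\text{for all }q\in\mathcal P,$$

and $\eta(u,u')=-\Phi(\ell_u,\ell_{u'})$ satisfies (a).

For (b), let $S$ be the deleted set. Apply Lemma 1(b) to $\omega_X+\eta$, using the nodes of $U\setminus\{u,u'\}$ and the elements of $S$ other than the pair $uu'$. These are at most $2k-4$ elements. The resulting circulation is nonzero on $uu'$, so its support contains another $u$–$u'$ path. This path avoids $S$ and the other nodes of $U$. It therefore lies in the support of $\omega_X$.

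Statement (c) follows from Lemma 1(a), since a node has at most $k-2$ neighbors inside $U$. □

A *stress of $G$* is a stress whose support is a subgraph of $G$. These stresses form a vector space, so there is one, $\sigma$, whose support $F$ contains all other supports. A *block* is a set $B$ of at least $2k$ nodes such that $B\setminus S$ lies in one component of $F-S$ for every set $S$ of fewer than $k$ elements.

**Lemma 3.** *Let $H$ be the support of a stress of $G$. Every node of $H$ lies in a block $B\subseteq V(H)$.*

*Proof.* We prove the statement with $H$ in place of $F$ in the definition of a block, and for arbitrary stresses $\omega$ on $V$. We use induction on $|V(H)|$.

By Lemma 1(a), $H$ has minimum degree at least $2k$. If $H$ is $k$-connected, take $B=V(H)$. Otherwise let $U$ be a separator with $|U|<k$. The given node lies in or is adjacent to a component $X$ of $H-U$. It therefore belongs to the support $H'$ of the stress $\omega_X+\eta$ from Lemma 2.

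The graph $H'$ has fewer nodes than $H$, so induction gives a set $B$ for $H'$. By Lemma 2(b), every edge of $H'-S$ inside $U$ can be replaced by a path of $H-S$. Hence $B$ also works for $H$. □

For an orientation $D^*$ of $G$, let $D$ be obtained by reorienting the edges of $F$ according to the signs of $\sigma$. We call $D$ the *correction* of $D^*$. For a family $\mathcal B$ of blocks, let $G^+$ arise from $G$ by adding, for each $B\in\mathcal B$, a terminal $t_B$ adjacent to all nodes of $B$.

**Lemma 4.** *Let $S$ be a set of fewer than $k$ elements of $G$.*

*(a) If $u$ reaches $v$ in $D^*-S$, then $u$ reaches $v$ in $D-S$.*

*(b) Extend $D^*$ to $G^+$ by allowing both directions on the terminal edges. If the terminals are mutually reachable after deleting $S$, then $\bigcup\mathcal B\setminus S$ lies in one strong component of $D-S$.*

*Proof.* By Lemma 1(c), every component of $F-S$ is strongly connected in $D-S$. This gives (a). It also shows that each set $B\setminus S$ lies in one strong component. A passage through $t_B$ can therefore be replaced by a walk in $D-S$, which gives (b). □

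## 4. A pairing theorem for networks with switches

*Definition.* A *switch network* is a multigraph whose nodes are *points* and *switches*, with no edge joining two switches, together with a set $T$ of points called terminals.

We detach every switch into leaves, one for each incident edge. These leaves are its *stubs*, and each stub *leads to* a point. A switch is identified with its set of stubs. Let $\Omega$ be the set of all points and stubs.

For $Z\subseteq\Omega$, let $d(Z)$ be the number of edges leaving $Z$. Let $s(Z)$ be the number of switches *split* by $Z$, that is, having stubs on both sides. The function

$$c(Z)=d(Z)+2s(Z)$$

is symmetric and submodular. A set $Z$ is a *$T$-cut* if both sides contain a terminal, and a $T$-cut is *tight* if $c(Z)=2k$.

A *pairing* is a partition $M$ of the odd-degree members of $\Omega$ into pairs. Let $d_M(Z)$ count the pairs separated by $Z$. The pairing is *good* if

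$$h(Z):=c(Z)-d_M(Z)\ge2k\qquad\text{for every }T\text{-cut }Z.$$

Such pairings go back to Nash-Williams [20]. The contraction of tight cuts below follows Frank's proof [9] of his theorem; see also [17].

We will use a simple observation.

> $(*)$ Suppose that two stubs of one switch lead to the same point. Moving them to the side of that point does not increase $c$. If they are paired with each other, it does not increase $h$ either.

Indeed, if one stub moves, the switch was already split, $d$ drops by one, and $d_M$ drops by one in the paired case. If both move, $d$ drops by two and $2s$ grows by at most two.

**Lemma 5.** *Suppose that $c(Z)\ge2k$ for every $T$-cut $Z$. In each switch let at most two stubs be marked, all leading to the same point. Then there is a good pairing in which every switch with at least two unmarked stubs has two unmarked stubs paired with each other.*

*Proof.* We use induction on $|\Omega|$ and, subject to this, on the total number of edges, switches, and terminals. Loops and empty switches are discarded. We apply the first of the following cases that occurs.

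*Case 1: some switch $w$ has at most two unmarked stubs.* Turn $w$ into a non-terminal point and apply induction. Back in the original network, pair the two unmarked stubs of $w$ if there are two, and likewise the marked ones. If there is one of each kind, pair these. If one stub is left over, it inherits the partner of the point $w$.

Cuts that do not split $w$ keep their value of $h$. So it suffices to move all stubs of a split $w$ to one side without increasing $h$.

If one side contains a single stub, move it across. Then $2s$ drops by two, while $d-d_M$ grows by at most two. Otherwise each side contains two stubs. If the marked stubs are separated, $(*)$ leads to the previous situation. If they are together, move both across. Then $d$ grows by at most two, $d_M$ is unchanged, and $2s$ drops by two.

*Case 2: some edge $e$ leaves no tight $T$-cut.* Delete $e$, together with its stub if it has one. All $T$-cuts still have value at least $2k$. Every switch retains at least two unmarked stubs, since Case 1 does not apply.

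Take the pairing given by induction and add the pair formed by the ends of $e$. Whenever a point now lies in two pairs, replace these by the pair of their other ends, or discard them if those ends coincide. For every cut, $d_M$ grows by at most the contribution of $e$ to $d$. Pairs inside a switch are not affected.

*The structure of tight cuts.* Let $X$ be a tight $T$-cut that splits a switch $w$. Every stub of $w$ leads to a point on its own side, and each side contains at least two stubs of $w$. Otherwise moving one stub would decrease $c$.

Thus each side has at least $1+2s(X)$ members. We call a side *trivial* if equality holds. A trivial side consists of one terminal and, for each split switch, two stubs leading to that terminal.

*Case 3: some tight $T$-cut $X$ has two nontrivial sides.* Form a network $N_1$ by shrinking $\Omega\setminus X$ to a terminal $z$. Every split switch keeps its stubs in $X$, loses its marks, and receives two new stubs leading to $z$. Then $z$ has degree $2k$.

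Subsets of $X$ have the same value of $c$ as before. By $(*)$, the network $N_1$ therefore satisfies the hypothesis. Define $N_2$ symmetrically. Both networks are smaller, so they have good pairings $M_1$ and $M_2$ as in the lemma.

Let $w$ be a split switch with new stubs $a,a'$ in $N_1$ and with $j$ stubs in $X$. The set $\{z,a,a'\}$ is tight and $z$ has even degree, so $M_1$ pairs $a$ with $a'$. Adding the $j$ old stubs gives a $T$-cut of value $2k-2+j$. At most $j-2$ pairs leave this set, so two of the old stubs are paired with each other.

Let $M$ be $M_1\cup M_2$ without the pairs of new stubs. Every split switch contains a pair on each side of $X$. Its marked stubs lie on one side, so one of these pairs is unmarked.

It remains to show that $M$ is good. No pair crosses $X$, so $h(X)=2k$ and

$$h(Z)+h(X)\ge h(Z\cap X)+h(Z\cup X)\qquad\text{for all }Z.$$

If $Z$ is a $T$-cut, some two terminals are separated by both $Z$ and $X$. After complementing $Z$ if necessary, $Z\cap X$ and $Z\cup X$ are therefore $T$-cuts. We have $h(Z\cap X)\ge2k$ because $M_1$ is good, and $h(Z\cup X)\ge2k$ because $M_2$ is good. Hence $h(Z)\ge2k$.

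*Case 4: none of the above.* If there are no edges, there is nothing to prove. Otherwise every edge leaves a trivial side of a tight cut. It is therefore incident with a terminal of degree $2k$. Fix such a terminal $v$.

At most two stubs of any switch lead to $v$, since adding three of them to $\{v\}$ would give a value below $2k$. Call a switch *double* if exactly two do. A double switch $w$ has at least two further stubs, since $c(\{v\}\cup w)\ge2k$.

Declare $v$ a non-terminal. In every double switch, replace the marks by the two stubs $a,a'$ leading to $v$. Apply induction.

If $a$ and $a'$ are not paired with each other, pair them, and pair their former partners with each other. This does not increase $d_M$ on cuts that keep $a$ and $a'$ together. By $(*)$, the pairing remains good for $T\setminus\{v\}$.

Every double switch now contains two pairs. One of them avoids its original marks, which either all lead to $v$ or all lead elsewhere. Every other switch contains an unmarked pair.

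We finally check the cuts $Z=\{v\}\cup Q$, where $Q$ contains no terminal. Divide $Q$ into parts $Q_i$: its single points, and its nonempty intersections with switches. Every edge has a terminal end, so

$$c(Z)-2k=\sum_i\Delta_i,\qquad\text{where }\Delta_i=c(\{v\}\cup Q_i)-2k\ge0.$$

Since $v$ has even degree, it suffices to show that $d_M(Q_i)\le\Delta_i$.

For a single point this holds because $\Delta_i$ has the parity of its degree. Now let $Q_i$ be a subset of a switch $w$, and let $j\le2$ of its stubs lead to $v$.

- If $Q_i\ne w$, then $\Delta_i=|Q_i|-2j+2$. For $j\le1$ this is at least $|Q_i|$, and for $j=2$ the set $Q_i$ contains the pair $aa'$.
- If $Q_i=w$, then $\Delta_i=|w|-2j$, and $w$ contains at least $j$ pairs.

In both cases $d_M(Q_i)\le\Delta_i$. □

**Lemma 6.** *If $c(Z)\ge2k$ for every $T$-cut $Z$, then the network has an orientation in which the terminals remain mutually reachable after the deletion of fewer than $k$ switches and arcs in total.*

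*Proof.* Add the pairs of a good pairing as edges on $\Omega$, and take an Eulerian orientation. The number of original arcs entering a $T$-cut $Z$ is at least

$$\tfrac12\bigl(d(Z)-d_M(Z)\bigr)\ge k-s(Z).$$

Suppose that after some deletion a terminal $t$ cannot be reached from another terminal. Let $Z$ consist of the points, and the stubs of the surviving switches, that can reach $t$. Put every stub of a deleted switch on the side of the point it leads to. Then only deleted switches are split, and only deleted arcs enter $Z$. Hence at least $k$ elements were deleted. □

## 5. Frank's condition with a larger constant

Lemma 6 connects the blocks, but it gives no control over the nodes outside them. We therefore apply it to a subgraph that uses at most half of the edges at every node.

*Proof of Theorem 1.* Put $C=12\gamma$, with $\gamma$ from Theorem 4. We may assume that $b(v)\le k$ for all $v$, since truncating the weights at $k$ changes neither the hypothesis nor the conclusion. Taking $U=\emptyset$ shows that every degree is at least $Ck$.

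*Step 1: Blocks.* Let $\mathcal B$ be a maximal family of pairwise disjoint blocks, and let $Q=V\setminus\bigcup\mathcal B$. By Lemma 3, no nonempty $Q'\subseteq Q$ induces a graph with a nonzero stress. Counting equations shows that $G[Q']$ has at most $(2k-1)|Q'|$ edges. Hence some node of $Q'$ has at most $4k-2$ neighbors in $Q'$.

It follows that $\mathcal B\ne\emptyset$. Moreover, $Q$ can be ordered so that every node has at most $4k-2$ later neighbors in $Q$.

*Step 2: A fractional solution.* In $G^+$, give capacity $2/C$ to every edge of $G$ and capacity $2b(v)$ to every $v\in V$. Terminals and their edges have infinite capacity.

Suppose that $U\subseteq V$ and $R\subseteq E$ together separate two terminals. If $b(U)\ge k$, their capacity is at least $2k$. Otherwise both blocks contain nodes outside $U$, so $R$ disconnects $G-U$. By $(F_C)$ the capacity is then at least

$$2b(U)+\tfrac2C\cdot C\,(k-b(U))=2k.$$

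Thus any two terminals admit a flow of value $2k$.

*Step 3: Rounding.* Build a graph $H$ as follows.

- Replace each $v\in V$ by $2b(v)$ non-terminal *copies*.
- Let each edge $e=uv$ of $G$ join two new non-terminal *ports* $p_{e,u}$ and $p_{e,v}$.
- Join $p_{e,v}$ to all copies of $v$, and join $t_B$ to all copies of the nodes of $B$.

Put $y=2/C$ on the edges between ports, $y=1/(Cb(v))$ between ports and copies of $v$, and $y=1$ on terminal edges. Spreading the flows of Step 2 evenly over the copies shows that Theorem 4 applies with $K=2k$. The bound for a copy of $v$ is

$$\beta=\left\lceil\frac{\deg_G(v)}{Cb(v)}\right\rceil+1,$$

where we use that $v$ lies in at most one block of $\mathcal B$. Let $H'$ be the resulting subgraph.

Let $E_0$ consist of the edges of $G$ that are present in $H'$ and whose two ports both have a neighbor among the copies. The other edges between ports lie on no path between terminals, and we delete them. The number of edges of $E_0$ at $v$ is at most

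$$2b(v)\,\gamma\left(\frac{\deg_G(v)}{Cb(v)}+2\right)\le\frac{2\gamma}{C}\deg_G(v)+4\gamma k\le\frac{6\gamma}{C}\deg_G(v)=\frac{\deg_G(v)}2.$$

*Step 4: Connecting the blocks.* In $H'$, merge the copies of each $v$ in pairs to form $b(v)$ switches. Regard ports and terminals as points. The edges leaving a $T$-cut, together with both copies of every split switch, separate two terminals of $H'$. Hence $c(Z)\ge2k$ for every $T$-cut, and Lemma 6 applies. Orient $E_0$ as in the orientation it provides.

Let $S$ be a set of elements of $G$ of total weight less than $k$. Delete the edges of $S$ and all switches belonging to the nodes of $S$. These are fewer than $k$ elements, so the terminals remain mutually reachable. A path between terminals that uses $uv\in E_0$ passes through switches of both $u$ and $v$. Such paths therefore project to directed walks in $G^+-S$.

*Step 5: The remaining nodes.* Every $v\in Q$ has at least $Ck/2-(4k-2)\ge2k$ edges outside $E_0$ leading to blocks or to earlier nodes of $Q$. Direct $k$ of them into $v$ and $k$ out of $v$. Orient all remaining edges arbitrarily, and let $D$ be the correction of this orientation.

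Let $S$ have weight less than $k$, so that $|S|<k$. By Step 4 and Lemma 4(b), the set $\bigcup\mathcal B\setminus S$ lies in one strong component of $D-S$. Since $G$ is simple, every $v\in Q\setminus S$ retains at least one of its chosen in-arcs and one of its chosen out-arcs. By Lemma 4(a) and induction along the order of $Q$, it lies in the same component. □

## 6. Explicit bounds from trail decompositions

For Theorem 2 we cannot afford to reserve edges. Instead, we connect the blocks in a way that leaves almost all edge directions at every node open.

### 6.1. Trails with free directions

*Splitting off* two edges $uv$ and $vu'$ means replacing them by an edge $uu'$. The choice of the pair in the following proof is due to Bernáth and Király [4]; see [3] for related operations.

**Lemma 7.** *Let $v$ be a terminal without loops. Suppose that no two other terminals can be separated by fewer than $2k$ edges and non-terminals. Then pairs of edges at $v$ can be split off so that this remains true when $v$ is declared a non-terminal.*

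*Proof.* Let $T'$ be the set of the other terminals. We may assume that $|T'|\ge2$. Detach $v$ into a set $\Lambda$ of leaves, and detach every non-terminal into stubs as in Section 4. For $A\subseteq T'\cup\Lambda$, let $g(A)$ be the minimum of $d(Z)+s(Z)$ over all $Z$ with $Z\cap(T'\cup\Lambda)=A$. Then $g$ is symmetric and submodular. For $Y\subseteq\Lambda$ put

$$p(Y)=\max\{2k-g(A\cup Y):\ \emptyset\ne A\subsetneq T'\}.$$

The function $p$ is symmetric, with $p(\emptyset)\le0$ and $p(\{y\})\le1$. Any two bipartitions of $T'$ separate a common pair of terminals. Hence, for all $Y$ and $Y'$,

$$p(Y)+p(Y')\le\max\{p(Y\cap Y')+p(Y\cup Y'),\ p(Y\setminus Y')+p(Y'\setminus Y)\}. \tag{1}$$

Let $m=\max p$. If $m\le1$, then $v$ can be declared a non-terminal, since it contributes one to every cut that splits $\Lambda$.

Suppose that $m\ge2$. Choose an inclusion-minimal maximizer $Y$ of $p$, and an inclusion-minimal maximizer $Y'\subseteq\Lambda\setminus Y$. Take $y\in Y$ and $y'\in Y'$. We claim that $p(\{y,y'\})\le0$.

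Otherwise apply (1) to $\{y,y'\}$ and $Y$. Minimality of $Y$ excludes the second alternative, so $p(Y\cup\{y'\})=m$. Now (1) fails for $Y\cup\{y'\}$ and $Y'$, because both $p(\{y'\})$ and $p(Y'\setminus\{y'\})$ are smaller than $m$. This proves the claim.

Split off the edges of $y$ and $y'$. Up to complementation, the only new cuts are those that meet $\Lambda$ in $\{y,y'\}$. By the claim they have value at least $2k$. Repeating the argument proves the lemma. □

A trail, open or closed, *passes* a node whenever two consecutive edges of the trail meet there.

**Lemma 8.** *Let $T$ be $2k$-element-connected in a multigraph $H$. Then $E(H)$ can be partitioned into trails such that:*

*(a) together they pass every non-terminal at most once;*

*(b) however each trail is directed, the terminals remain mutually reachable after the deletion of fewer than $k$ edges and non-terminals.*

*Proof.* We use induction on $|T|$. For $|T|\le1$ take single edges as trails. Note that deleted edges can always be restored as single-edge trails. Also, joining two trail ends at a node preserves (b).

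*Normalization.* We may assume that some terminal has degree exactly $2k$. To see this, discard all loops, attach a new terminal $v'$ to a terminal $v$ by $2k$ parallel edges, and apply Lemma 7 to $v$. The number of terminals is unchanged. Trails for the new graph give trails for $H$ when the split edges are expanded and the $2k$ added edges are contracted.

Call the terminal of degree $2k$ again $v$. Delete edges until $H$ is minimal with $T$ still $2k$-element-connected, and discard isolated nodes. Every non-terminal now has degree at least two.

Consider applying Theorem 3 repeatedly to the edges between non-terminals. No edge ever becomes deletable, since it would then be deletable in $H$. So all these edges are contracted, and no loops or parallel edges arise at non-terminals. Consequently every component of $H-T$ is a tree, and $v$ has at most one edge into each component.

*Induction step.* Apply Lemma 7 to $v$, and then the induction hypothesis to $T\setminus\{v\}$. The remaining degree of $v$ is even, so we can join all trail ends at $v$ in pairs. At every other non-terminal that is not yet passed, join two ends. Expanding the split edges gives trails of $H$ that satisfy (a).

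Direct these trails arbitrarily. Then $v$ has $k$ entering and $k$ leaving arcs, and every non-terminal has an entering and a leaving arc.

Follow each arc entering $v$ backwards until a terminal is reached. The inner nodes of such a walk lie in one tree of $H-T$, and different walks use different trees. We obtain $k$ directed paths from $T\setminus\{v\}$ to $v$ that share no edges and no non-terminals. In the same way we obtain $k$ such paths from $v$ to $T\setminus\{v\}$.

After fewer than $k$ deletions, one path of each kind survives. The terminals other than $v$ are mutually reachable by induction. This proves (b). □

### 6.2. A dimension bound

A node $v\notin Z$ is *attached* to $Z$ in a graph $H$ if, for every set $U$ of fewer than $k$ nodes other than $v$, the graph $H-U$ contains a path from $v$ to $Z\setminus U$.

**Lemma 9.** *Let $V$ be partitioned into $Q$ and $Z$. Let $\mathcal W$ be a space of skew functions that are balanced on $Q$ and vanish on pairs inside $Z$. Suppose that $\mathcal W$ contains no nonzero stress, and let $H$ be the union of the supports of its members. If no node of $Q$ is attached to $Z$ in $H$, then*

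$$\dim\mathcal W\le\frac12\sum_{z\in Z}\max\{0,\deg_H(z)-4\}.$$

*Proof.* We remove the nodes of $Q$ from the support step by step. If $H$ contains a node of $Q$, this node lies in a set $X\subseteq Q$ whose neighborhood $U$ in $H$ has fewer than $k$ nodes. Replace every $\omega\in\mathcal W$ by

$$\omega-(\omega_X+\eta),$$

with $\eta$ from Lemma 2. This linear map preserves all loads. It is therefore injective, and its image is balanced on $Q$ and contains no nonzero stress.

The new union of supports avoids $X$, and all its new edges lie inside $U$. By Lemma 2(b), no node of $Q$ becomes attached to $Z$. Apply Lemma 2(c) to a member of $\mathcal W$ with support $H$. It shows that every node of $U$ loses at least $k+2$ edges, while it gains at most $k-2$. Nodes outside $X\cup U$ keep their edges.

Repeat this step until all supports lie inside $Z$. Every $z$ of positive initial degree has then belonged to some set $U$, so its degree has dropped by at least four. The dimension of the final space is at most the number of remaining edges. □

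### 6.3. Proof of Theorem 2

The graph $G$ has more than $(2k-1)|V|$ edges, so it has a nonzero stress. Let $\mathcal B$ be the family of all blocks contained in $V(F)$. By Lemma 3 their union is $V(F)$. Since $G$ is $2k$-connected and every block has at least $2k$ nodes, the terminals of $G^+$ are $2k$-element-connected. Take the trails from Lemma 8, and fix a reference direction for each.

*Choosing the directions.* We proceed in rounds, starting with $Z=V(F)$. Suppose that $Q=V\setminus Z$ is nonempty, and let $N$ be the number of trails containing an edge incident with $Q$.

Assign a real number to each of these trails. Define a skew function by placing that number, in the reference direction, on the edges of the trail that are incident with $Q$. All other pairs receive zero. The functions obtained form a space of dimension $N$. Let $\mathcal W$ be the subspace of those balanced on $Q$, and let $H$ be the union of their supports. Since $Q$ is disjoint from $V(F)$, the space $\mathcal W$ contains no nonzero stress.

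We count the ends of the $N$ trails. By Lemma 8(a), at least $4k-1$ of them lie at each node of $Q$, and at least $\deg_H(z)-2$ lie at each $z\in Z$. Hence

$$\dim\mathcal W\ge N-(2k-1)|Q|\ge\frac{|Q|}2+\frac12\sum_{z\in Z}\max\{0,\deg_H(z)-2\}.$$

By Lemma 9, some $v\in Q$ is attached to $Z$ in $H$.

Choose $\omega\in\mathcal W$ with support $H$. Every trail that has a nonzero number and is not yet directed receives the direction given by the sign of that number. Add $v$ to $Z$ and start the next round.

When $Z=V$, direct the remaining trails arbitrarily. Let $D$ be the correction of the resulting orientation of $G$.

*Correctness.* Fix $U\subseteq V$ with $|U|<k$. We show that two statements hold after every round:

1. The set $Z\setminus U$ lies in one strong component of $D-U$.
2. For every graph $H$ used so far, each edge of $H-U$ has both ends in the same strong component of $D-U$.

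Initially, the first statement follows from Lemmas 8(b) and 4(b), and the second is void.

Consider a round and an edge $e$ of $H-U$. If its trail is directed in this round, then $D$ orients $e$ by the sign of $\omega$, because $e\notin F$. If its trail was directed earlier, then $e$ belonged to the graph $H$ of that earlier round, since $Q$ only shrinks. In that case the ends of $e$ already lie in one strong component.

Thus, for every arc of the sign orientation of $\omega$ that avoids $U$, its tail reaches its head in $D-U$. Lemma 1(c) and the first statement now give the second statement for this round.

If $v\notin U$, then $H-U$ contains a path from $v$ to the old set $Z\setminus U$. So $v$ lies in the same strong component, and the first statement is maintained. After the last round, $D-U$ is strongly connected. □

## 7. Discussion, conclusions, and future work

We have shown that the natural cut condition for orientations under node and link failures is, for simple graphs, sufficient up to a constant factor on the number of links. We have also proved the conjecture of Jackson and Thomassen for graphs of minimum degree at least $4k+1$, which determines $f(k)$ within a factor of $2+1/k$.

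In a semi-directed model as in [18], the theorems apply to each completed scenario network that satisfies their hypotheses. Such a network admits binary arc variables that meet the corresponding directed requirements. We make no claim about the strength of the resulting LP relaxations.

Several questions remain open. We have not settled $f(k)=2k$. By Theorem 2, a counterexample must have a node of degree at most $4k$. We have not tried to optimize the constant in Theorem 1, and its proof does not cover graphs with parallel edges. Finally, both theorems require connectivity between all nodes, so networks with optional nodes or with pairwise different requirements need further ideas.
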